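\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\pred}{pred}
\DeclareMathOperator{\own}{own}
\DeclareMathOperator{\wrt}{wr}
\DeclareMathOperator{\prt}{part}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Exact Livelock Analysis for Almost All Self-Disabling Protocols on Parameterized Unidirectional Rings}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that livelock detection for symmetric self-disabling protocols on unidirectional rings, although undecidable, can be carried out exactly for almost all protocols with any prescribed number of transitions. Farahat proved that a livelock forces a polynomial-time computable graph $G^*(T)$ to be non-empty. We extend this graph to a sequence $G^*=G^*_2,G^*_3,\dots$ of strictly stronger necessary conditions, and determine the level at which the condition typically becomes sufficient.

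Let $T$ be a uniformly random self-disabling protocol with $m$ values and $M=c\,m(m-1)$ transitions, and let $m\to\infty$. Suppose that $c$ is bounded away from $1$ from below, and put $\kappa=\ln m/\ln(1/c)$. If $r+1\ge(1+\eps)\kappa$, then with high probability $T$ has a livelock if and only if $G^*_r(T)\ne\emptyset$. If $r+1\le(1-\eps)\kappa$, then with high probability $G^*_r(T)\neq\emptyset$ regardless. In particular, the original test is inconclusive on almost all protocols with $m^{5/3+\eps}\le M=o(m^2)$.

We obtain a quasi-polynomial-time algorithm that never errs and is inconclusive on a fraction of protocols that tends to zero, uniformly in $M$. We also find the threshold for livelock: as $c\to c_0$, the probability of livelock-freedom at all ring sizes tends to $\prod_{n\ge2}(1-c_0^n)$ if $c_0<1$, and to $0$ otherwise. All of these results hold as well among deterministic self-disabling protocols.
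\end{abstract}

\section{Introduction}
\label{sec:intro}

A self-stabilizing protocol~\cite{dijkstra} has to converge from every configuration, so a proof of its correctness has to exclude \emph{livelocks}, in which the processes keep moving forever. A ring protocol is meant to run on any number of processes. One proof must therefore cover infinitely many systems.

\paragraph{Background.} Klinkhamer and Ebnenasir~\cite{ke} identified the livelocks of a self-disabling protocol $T$ with doubly periodic tilings, and deduced that their existence is undecidable. Farahat~\cite{farahat} introduced the maximal witness-closed subgraph $G^*(T)$ of a product graph, computable in time $O(|T|^8)$. The main theorem of that paper is the implication
\[
T\text{ has a livelock}\quad\Longrightarrow\quad G^*(T)\ne\emptyset .
\]
Combined with a search for livelocks, the test settled over four thousand random protocols with at most $15$ values. No converse was proved, and the paper asks for a description of the protocols on which the analysis is complete.

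\paragraph{Our observation.} The product graph follows two adjacent processes, and it is natural to follow $r$ of them. This gives a graph $G^*_r(T)$. The difficulty is to deduce a livelock from its non-emptiness, which only provides a tiled strip of height $r+1$. We show that every tiled rectangle contains a set of transitions of one of two kinds: it has more transitions than values, or it is close to being the table of two commuting permutations. Sets of both kinds can be counted accurately. In a typical protocol below the livelock threshold, the only ones that occur are tables of permutations that commute exactly, and such a table is a livelock.

\paragraph{Our contribution.} ``Almost all'' refers to the uniform distribution on self-disabling protocols with $m$ values and $M$ transitions, or on the deterministic ones among them, as $m\to\infty$. We write $c=M/(m(m-1))$ and fix $\eps>0$.
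\begin{enumerate}[nosep]
\item \emph{A necessary and sufficient condition.} For every protocol and every $r\ge2$, a livelock implies $G^*_r(T)\ne\emptyset$. For $c\le1-\eps$, the converse holds for almost all protocols once $r+1\ge(1+\eps)\ln m/\ln(1/c)$ (Theorems~\ref{thm:necessary} and~\ref{thm:main}).
\item \emph{Optimality of the level.} The factor $1+\eps$ cannot be replaced by $1-\eps$. A fixed level $r$ typically proves livelock-freedom up to $M=m^{2-1/(r+1)+o(1)}$ and no further. For $G^*$ the exponent is $5/3$ (Corollary~\ref{cor:fixed}). We raise it to $27/14$ within the same time bound $O(|T|^8)$, and to any constant below $2$ in polynomial time.
\item \emph{An algorithm for every $M$.} A sound algorithm running in time $|T|^{O(\log m\log\log m)}$ decides almost all protocols, uniformly in $M$ (Theorem~\ref{thm:algorithm}).
\item \emph{The livelock threshold.} We compute the limiting probability of livelock-freedom. It vanishes exactly when $\lim c\ge1$ (Theorem~\ref{thm:limit}).
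\end{enumerate}
We also complete the proof of Farahat's conjecture that $G^*(T)=\emptyset$ rules out all tilings of the plane. Section~\ref{sec:related} describes the earlier ideas on which the proofs draw.

\section{Definitions}
\label{sec:defs}

\subsection{Unidirectional Ring Protocols}

A ring has $K\ge2$ processes $P_i$, indexed modulo $K$, each holding a value in $\Z_m$. A \emph{transition} is a triple $t=(p,o,w)\in\Z_m^3$, with \emph{roles} $\pred(t)=p$, $\own(t)=o$ and $\wrt(t)=w$. It is enabled at $P_i$ if $P_{i-1}$ holds $p$ and $P_i$ holds $o$. Firing it changes the value of $P_i$ to $w$. Processes fire one at a time.

\begin{definition}[Protocol and livelock]
A \emph{protocol} is a set $T$ of transitions, used by all processes, that is \emph{self-disabling}: if $(p,o,w)\in T$, then $T$ contains no triple $(p,w,w')$. It is \emph{deterministic} if $p$ and $o$ determine $w$. A \emph{livelock} is an infinite execution on a ring of some size.
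\end{definition}

As in the algorithm of~\cite{farahat}, the input is $T$ alone, with no separate legitimacy predicate. The \emph{slice} $T_p$ is the digraph on $\Z_m$ with an arc $o\to w$ for each $(p,o,w)\in T$, and $M_p$ is its number of arcs. Self-disabling means that no value is both a head and a tail in the same slice. In particular, slices have no loops.

\subsection{Tilings and Simple Tori}

For $z=(i,j)\in\Z^2$, in row $i$ and column $j$, put $z^\uparrow=(i-1,j)$ and $z^\leftarrow=(i,j-1)$.

\begin{definition}[Tiling]
Consider a subset of $\Z^2$, whose elements we call \emph{cells}. The pred, own and written \emph{positions} of a cell $z$ are $z^\uparrow$, $z^\leftarrow$ and $z$. A \emph{tiling} assigns a value $x(\cdot)$ to every position so that each cell \emph{carries} a transition
\[
\bigl(x(z^\uparrow),\,x(z^\leftarrow),\,x(z)\bigr)\in T .
\]
A \emph{band} of height $h$ is a tiling of $\{1,\dots,h\}\times\Z$ that is periodic in $j$.
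\end{definition}

\begin{definition}[Simple torus]
A \emph{simple torus} of size $n$ is a set $\{(f(a),g(a),a):a\in U\}$, where $U\subseteq\Z_m$ has $n\ge1$ elements and $f,g$ are commuting permutations of $U$ that generate a transitive group.
\end{definition}

For example, the $3$-coloring protocol $\{(0,0,1),(1,1,2),(2,2,0)\}$ is a simple torus with $f(a)=g(a)=a-1$. The next lemma is a form of the characterization in~\cite{fe,ke}. We include a proof that allows nondeterminism.

\begin{lemma}[Livelocks and tilings]
\label{lem:tiling}
A protocol with a livelock tiles $\Z^2$. A protocol that contains a simple torus has a livelock.
\end{lemma}

\begin{proof}
A livelock repeats a configuration. Repeat the resulting cycle in both directions of time. A firing disables the process that fires, and affects no other process except its successor. The number of enabled processes therefore never increases, so it is constant on the cycle. Hence every firing turns the successor from disabled to enabled. It follows that all processes fire and that the firings of neighbors alternate. For each $i\in\Z$, number the firings of $P_{i\bmod K}$ so that firing $j$ in row $i$ is the first one after firing $j$ in row $i-1$. The values $x(i,j)$ written by these firings form a tiling.

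A simple torus gives the tiling $x(i,j)=f^{-i}g^{-j}(a)$, which has some period $N$ in both coordinates. Consider integer sequences $(j_i)_{i\in\Z}$ with $j_{i-1}-j_i\in\{0,1\}$ and $j_{i+2N}=j_i-N$. Each defines a configuration $(x(i,j_i))_i$ of the ring of size $2N$. Both differences $0$ and $1$ occur, so some $i$ has $j_{i-1}-1=j_i=j_{i+1}$. Then $P_i$ can write $x(i,j_i+1)$, and the result is again a configuration of this form.
\end{proof}

\subsection{Random Protocols}

In the \emph{general model}, $T$ is uniform among the protocols over $\Z_m$ with exactly $M\ge1$ transitions. In the \emph{deterministic model} it is uniform among the deterministic ones. Statements about a random protocol apply to both models and to any $M=M(m)$ for which the model is non-empty. ``With high probability'' (w.h.p.) means with probability tending to $1$ as $m\to\infty$. We put
\[
c=\frac{M}{m(m-1)},\qquad q=\frac cm,\qquad \kappa=\frac{\ln m}{\ln(1/c)}\quad(\text{if }c<1).
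\]
Thus $q$ is the probability that $T$ contains a given triple with $o\ne w$. Throughout, $\eps\in(0,1)$ is fixed and implicit constants may depend on it.

Both models are \emph{symmetric}: they are invariant under permuting the slices, and under relabeling the vertices of any one slice. The transitions are not independent, and the following bound takes the place of independence.

\begin{lemma}[Inclusion probabilities]
\label{lem:prob}
In the deterministic model assume $c\le1-\eps$. There is a constant $C\ge1$ such that, for large $m$ and every $S\subseteq\Z_m^3$,
\begin{equation}
\label{eq:prob}
\Pr[S\subseteq T]\le C^{\,|S|-|\pred(S)|}\,q^{|S|}.
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Distinct pred values.} We may assume that $o\ne w$ throughout $S$. If the $n$ triples of $S$ have distinct pred values, symmetry gives
\begin{equation}
\label{eq:sym}
\Pr[S\subseteq T]=\frac{\E\,e_n(M_0,\dots,M_{m-1})}{\binom mn\,(m(m-1))^n},
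\end{equation}
where $e_n$ is the elementary symmetric polynomial. By Maclaurin's inequality $e_n\le\binom mn(M/m)^n$, this is at most $q^n$.

\textbf{Repeated pred values.} Let $S'\subseteq S$ contain one triple for each pred value of $S$, and let $s=|S\setminus S'|$. If $M>m^3/200$, then $200q\ge1$, and the bound for $S'$ gives~\eqref{eq:prob} with $C=200$. So assume $M\le m^3/200$.

Let $\mathcal F_i$ be the family of protocols of the model with $i$ transitions. An \emph{extension} of $T'\in\mathcal F_i$ is a triple whose addition gives a member of $\mathcal F_{i+1}$. We claim that for $i<M$ the average number of extensions is at least $m^3/C$. Subsets of protocols are protocols, so the total number of extensions is $(i+1)|\mathcal F_{i+1}|$. The claim therefore gives $|\mathcal F_i|\le Cq|\mathcal F_{i+1}|$. Deleting $S\setminus S'$ maps the members of $\mathcal F_M$ that contain $S$ injectively to members of $\mathcal F_{M-s}$ that contain $S'$. By the first part there are at most $q^{|S'|}|\mathcal F_{M-s}|\le q^{|S'|}(Cq)^s|\mathcal F_M|$ of these, which is~\eqref{eq:prob}.

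\textbf{The claim in the general model.} Any new arc from a non-head to a different non-tail is an extension. If $i\le m^2/2$, convexity shows that there are at least
\[
\sum_p\bigl(\max(m-M_p,0)^2-m-M_p\bigr)\ge m^3/4-O(m^2)
\]
of them. Now let $i>m^2/2$, and let $A_p$ be the set of tails of $T'_p$. The set $X=\bigcup_p\{p\}\times A_p\times(\Z_m\setminus A_p)$ contains $T'$, and its other elements are extensions. If $T'$ has fewer than $m^3/100$ extensions, then $|X|\le m^3/50$. There are at most $2^{m^2}\binom{\lfloor m^3/50\rfloor}{i}$ such $T'$. On the other hand, sets $A_p$ of size $\lfloor m/2\rfloor$ show that $|\mathcal F_i|\ge\binom{\lceil m^3/5\rceil}{i}$. The ratio is at most $2^{m^2}10^{-i}\le1/2$, so the claim holds with $C=200$.

\textbf{The claim in the deterministic model.} Condition on the sets of tails. At least $\eps m/2$ slices have $M_p\le(1-\eps/2)m$. In such a slice the heads are independent and uniform among the $m-M_p$ non-tails. The expected number of isolated vertices is thus $(m-M_p)(1-\frac1{m-M_p})^{M_p}=\Omega(m)$. An arc from an isolated vertex to any other non-tail is an extension, giving $\Omega(m^3)$ extensions on average.
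\end{proof}

\section{Product Transition Graphs of Higher Level}
\label{sec:product}

\subsection{Construction}

\begin{definition}[Product graph of level $r$]
The nodes of $G_r(T)$ are the columns $(t_1,\dots,t_r)\in T^r$ with $\wrt(t_{i-1})=\pred(t_i)$ for $2\le i\le r$. There is an arc $(t_i)_i\to(t'_i)_i$ if $\wrt(t_i)=\own(t'_i)$ for all $i$. The pair $(t_i,t'_i)$ is \emph{row $i$} of the arc.
\end{definition}

Closed walks of $G_r(T)$ correspond to bands of height $r$.

\begin{definition}[Witness-closed subgraph]
Let $r\ge2$. A set $G$ of arcs of $G_r(T)$ is \emph{witness-closed} if it has two properties.
\begin{enumerate}[nosep]
\item \textbf{Cyclicity:} each arc of $G$ belongs to a cycle of $G$.
\item \textbf{Backward closure:} the first $r-1$ rows of each arc of $G$ are the last $r-1$ rows of some arc of $G$.
\end{enumerate}
The union of all witness-closed sets is witness-closed. We denote it by $G^*_r(T)$.
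\end{definition}

For $r=2$ these are the definitions of~\cite{farahat}, so $G^*_2=G^*$. The pruning procedure also carries over: delete arcs that violate either property until none does. An arc of a witness-closed set is never deleted, so the result is $G^*_r(T)$. There are at most $|T|^{2r}$ arcs, and the time is $|T|^{O(r)}$.

\subsection{Necessary Condition: Livelock $\Rightarrow$ Witness-Closed Subgraph}

\begin{theorem}[Necessary condition at every level]
\label{thm:necessary}
Let $T$ be a protocol and $r\ge2$.
\begin{enumerate}[nosep,label=(\alph*)]
\item If $T$ has a livelock, or merely tiles $\Z^2$, then $G^*_r(T)\ne\emptyset$.
\item If $G^*_{r+1}(T)\ne\emptyset$, then $G^*_r(T)\ne\emptyset$.
\item If $G^*_r(T)\ne\emptyset$, then $T$ has a band of height $r+1$.
\end{enumerate}
Consequently, $T$ tiles $\Z^2$ if and only if $G^*_r(T)\ne\emptyset$ for all $r$.
\end{theorem}

\begin{proof}
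(a) Take a tiling, using Lemma~\ref{lem:tiling} if necessary. Any $r$ consecutive rows define a walk in $G_r(T)$. Let $G$ consist of the arcs that occur infinitely often, as $j\to+\infty$, in at least one of these walks. Each walk eventually stays in $G$, and its segment between two late occurrences of an arc is closed. This gives cyclicity. Next, take the infinitely many columns at which an arc occurs, and look at the walk one row higher. Some arc appears there at infinitely many of these columns. This gives backward closure.

(b) Deleting the first row of every arc preserves both properties.

(c) A cycle of $G^*_r(T)$ gives a band $x$ with rows $1,\dots,r$. Apply backward closure to its arc in columns $j-1,j$. The second transition in the first row of the resulting arc has the form $(p_j,x(0,j-1),x(0,j))$. Choose the $p_j$ periodically and put $x(-1,j)=p_j$. This adds a row to the band.

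The last statement follows from (a), (c) and compactness.
\end{proof}

Part (a) with $r=2$ is the conjecture in~\cite[Remark~8]{farahat}. The proof follows the sketch given there, except that the sketch takes every node of the walk to be recurrent, which need not hold.

\section{Livelock Analysis via the Product Graphs}
\label{sec:analysis}

Our main result says when the necessary condition is also sufficient.

\begin{theorem}[The level at which the test becomes exact]
\label{thm:main}
Let $T$ be a random protocol with $c\le1-\eps$, and let $r=r(m)\ge2$.
\begin{enumerate}[nosep,label=(\alph*)]
\item If $r+1\ge(1+\eps)\kappa$, then w.h.p.\ the following are equivalent: $T$ contains a simple torus; $T$ has a livelock; $T$ tiles $\Z^2$; $G^*_r(T)\ne\emptyset$.
\item If $r+1\le(1-\eps)\kappa$, then w.h.p.\ $G^*_r(T)\ne\emptyset$.
\end{enumerate}
\end{theorem}

Section~\ref{sec:structure} proves a structure theorem that holds for every protocol. Sections~\ref{sec:upper} and~\ref{sec:lower} prove (a) and (b). Section~\ref{sec:limit} computes the probability of livelock.

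\subsection{The Structure of a Tiled Rectangle}
\label{sec:structure}

\begin{definition}[Surplus and defect]
Let $S$ be a set of $n$ triples, and let $U$ be the set of values that occur in them. The \emph{surplus} of $S$ is $d=|U|-n$, and $d^-=\max(-d,0)$. Given permutations $f,g$ of $U$, a triple is \emph{regular} if it equals $(f(a),g(a),a)$ for some $a$ with $f(g(a))=g(f(a))$. The \emph{defect} $k$ of $S$ is the least number of irregular triples in $S$, over all choices of $f$ and $g$.
\end{definition}

If $S\ne\emptyset$ and $d=k=0$, then every value of $U$ is written by a regular triple. So $f$ and $g$ commute, and any orbit gives a simple torus in $S$.

\begin{theorem}[Structure of rectangles]
\label{thm:structure}
Suppose that $T$ tiles $\{1,\dots,h\}\times\{1,\dots,\ell\}$. Put $\rho=1/h+1/\ell$ and $\Lambda=10\log_2(9h\ell)$, and let $0<\gamma\le1$. Then some $S\subseteq T$ has size $1\le n\le h\ell$, surplus $d$ and defect $k$ with
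\begin{equation}
\label{eq:structure}
d\le(1+\gamma)\rho n,\qquad k\le\frac{2\Lambda}{\gamma}\,(\rho n+d^-).
\end{equation}
\end{theorem}

\begin{proof}
There are $h\ell$ cells and $h\ell+B$ positions, where $B=h+\ell=\rho h\ell$. Let $\mu(t)$ count the cells carrying $t$, and let $\nu(a)$ count the positions with value $a$. We disregard transitions with $\mu(t)=0$. For a role $R\in\{\pred,\own,\wrt\}$ put $\nu_R(a)=\sum_{t:R(t)=a}\mu(t)$. Then $\nu_R\le\nu$ and $\sum_a(\nu(a)-\nu_R(a))=B$.

For integers $\theta\ge1$ let $S_\theta=\{t:\mu(t)\ge\theta\}$, with parameters $n_\theta,d_\theta,k_\theta$ (all zero if $S_\theta$ is empty). We find $S$ among these sets by averaging. Note that $\sum_\theta n_\theta=h\ell$.

\textbf{Step 1: the surplus.} Every value $a$ that occurs in $S_\theta$ has $\nu(a)\ge\theta$. Thus
\begin{equation}
\label{eq:level}
n_\theta+d_\theta\le|\{a:\nu(a)\ge\theta\}|.
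\end{equation}
Summing over $\theta$ gives
\begin{equation}
\label{eq:surplus}
\sum_\theta d_\theta\le B=\sum_\theta\rho n_\theta .
\end{equation}

\textbf{Step 2: how far a value determines its transition.} Put $Q=B+\sum_\theta d_\theta^-$ and $Y=3h\ell\ge h\ell+B$. The function $\phi(y)=y\ln(eY/y)$, with $\phi(0)=0$, is increasing and concave on $[0,Y]$. Its increments $\phi(\theta)-\phi(\theta-1)$ for $1\le\theta\le Y$ therefore lie in $[0,\ln(eY)]$. Multiplying~\eqref{eq:level} by these increments and summing, we obtain
\[
\sum_t\phi(\mu(t))\le\sum_a\phi(\nu(a))+\ln(eY)\sum_\theta d_\theta^-
\le\sum_a\phi(\nu_R(a))+Q\ln(eY)
\]
for each role $R$. This rearranges to the conditional entropy bound
\[
\sum_t\mu(t)\log_2\frac{\nu_R(R(t))}{\mu(t)}\le Q\log_2(eY),
\]
in which every term is nonnegative. Call $t$ \emph{dominant} if $\mu(t)>\frac12\nu_R(R(t))$ for all three roles. A transition that fails this test for $R$ contributes at least $\mu(t)$ to the sum. Hence at most $3Q\log_2(eY)$ cells carry non-dominant transitions. Distinct dominant transitions differ in every role.

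\textbf{Step 3: the defect.} Call a cell $z$ \emph{good} if $z$, $z^\uparrow$ and $z^\leftarrow$ are all cells and carry dominant transitions. At most $B+9Q\log_2(eY)\le\Lambda Q$ cells are not good. Let $\mu'(t)$ count the good cells carrying $t$.

Fix $\theta$. The dominant members $t$ of $S_\theta$ define partial injections $\wrt(t)\mapsto\pred(t)$ and $\wrt(t)\mapsto\own(t)$. Extend them to permutations $f$ and $g$ of the values of $S_\theta$. We claim that every $t$ with $\mu'(t)\ge\theta$ is regular.

Let $z$ be a good cell carrying $t$. The cell $z^\uparrow$ carries the unique dominant transition that writes $\pred(t)$. This transition is the same for all $\mu'(t)$ choices of $z$, so it lies in $S_\theta$. The same holds for $z^\leftarrow$. With $z=(i,j)$ and $a=x(z)$, it follows that $t=(f(a),g(a),a)$ and
\[
g(f(a))=x(i-1,j-1)=f(g(a)).
\]
This proves the claim. Hence $k_\theta\le|\{t:\mu'(t)<\theta\le\mu(t)\}|$, and
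\begin{equation}
\label{eq:defect}
\sum_\theta k_\theta\le\sum_t\bigl(\mu(t)-\mu'(t)\bigr)\le\Lambda Q=\Lambda\sum_\theta(\rho n_\theta+d^-_\theta).
\end{equation}

\textbf{Step 4: averaging.} Add $\gamma/\Lambda$ times~\eqref{eq:defect} to~\eqref{eq:surplus}. Some non-empty $S_\theta$ must satisfy $d+\gamma k/\Lambda\le(1+\gamma)\rho n+\gamma d^-$, that is,
\[
\max(d,0)+\gamma k/\Lambda\le(1+\gamma)(\rho n+d^-).
\]
Since $d^-=0$ when $d>0$, both inequalities in~\eqref{eq:structure} follow.
\end{proof}

Sets of small surplus and defect are few. Let $\prt(v)=e^{O(\sqrt v)}$ be the number of partitions of the integer $v$.

\begin{lemma}[Counting]
\label{lem:count}
At most $m^v\prt(v)\,v^{d+4k}$ subsets of $\Z_m^3$ have size $n\ge1$, surplus $d$ and defect $k$, where $v=n+d$.
\end{lemma}

\begin{proof}
Choose the value set $U$ in $\binom mv$ ways. Exactly $b=d+k$ of its values are not written by a regular triple, and the commutator $\pi=f^{-1}g^{-1}fg$ fixes all the others. So these $b$ values and $\pi$ can be chosen in at most $\binom vb b!\le v^b$ ways.

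Given $\pi$ and $f$, the solutions $g$ of $g^{-1}fg=f\pi$ form a coset of the centralizer of $f$, if there are any. The orders of the centralizers of all $f$ add up to $v!\prt(v)$, since each conjugacy class contributes $v!$. These choices determine the regular triples. The irregular ones can be chosen in at most $v^{3k}$ ways.
\end{proof}

\subsection{Sufficient Condition for Almost All Protocols}
\label{sec:upper}

\begin{proposition}[A tall band forces a livelock]
\label{prop:upper}
Let $T$ be a random protocol with $c\le1-\eps$, and let $h\ge(1+\eps)\kappa$. W.h.p., either $T$ has no band of height $h$ or $T$ contains a simple torus.
\end{proposition}

\begin{proof}
We may assume $h=\lceil(1+\eps)\kappa\rceil=O(\log m)$. Apply Theorem~\ref{thm:structure} with $\ell=\lceil\ln^2m\rceil$ and $\gamma=\eps/4$. It suffices to show that w.h.p.\ no $S\subseteq T$ with $1\le n\le h\ell$ satisfies~\eqref{eq:structure} and has $(d,k)\ne(0,0)$. We have
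\[
\Lambda=O(\log\log m),\qquad m^\rho=c^{-\kappa\rho},\qquad \kappa\rho\le\frac{1+o(1)}{1+\eps}\le1 .
\]

Fix parameters $n,d,k$ satisfying~\eqref{eq:structure}, with $v=n+d\le3n$. Regular triples have distinct pred values, so $\Pr[S\subseteq T]\le C^k(c/m)^n$ by Lemma~\ref{lem:prob}. By Lemma~\ref{lem:count}, the expected number of sets $S\subseteq T$ with these parameters is at most
\[
N(n,d,k)=c^n\prt(3n)\,m^d\,v^{d+4k}C^k .
\]
Put $y=\rho n+d^-$. Then $|d|+k=O(y\log\log m)$ by~\eqref{eq:structure}, and $\log v=O(\log\log m)$. Hence
\[
2^{|d|+k}v^{d+4k}C^k\le m^{\eta y},\qquad\text{where }\eta=O\bigl((\log\log m)^2/\log m\bigr)
\]
does not depend on $n,d,k$. Moreover $d\le(1+\gamma)\rho n-d^-$, and $(1+\gamma+\eta)\kappa\rho\le1-\eps/3$ for large $m$. Therefore
\[
N(n,d,k)\le2^{-|d|-k}\prt(3n)\,c^{\eps n/3}\,m^{-d^-/2}.
\]

Let $(d,k)\ne(0,0)$. By~\eqref{eq:structure}, either $d^-\ge1$ or $\rho n\ge\gamma/(2\Lambda)$. As $c\le m^{-\rho}$, in both cases $c^{\eps n/6}m^{-d^-/2}\le m^{-\eps\gamma/(12\Lambda)}=o(1)$. The sum of $N(n,d,k)$ over all these parameters is thus at most
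\[
o(1)\cdot\sum_{d\in\Z,\;k\ge0}2^{-|d|-k}\;\sum_{n\ge1}\prt(3n)(1-\eps)^{\eps n/6}=o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Each of the four statements implies the next, by Lemma~\ref{lem:tiling} and Theorem~\ref{thm:necessary}(a). The last implies the first w.h.p., by Theorem~\ref{thm:necessary}(c) and Proposition~\ref{prop:upper}.
\end{proof}

\subsection{Lower Levels Are Inconclusive}
\label{sec:lower}

We show that below the critical height, any two boundaries can be joined by a tiled strip.

\begin{definition}[Bridge]
Let $h\ge3$ and $\ell\ge2h$. A \emph{bridge} is a tiling of the cells $(i,j)$ with $1\le i\le h$ and $1\le j\le\ell-i$. Its \emph{ends} are the $2h$ positions $(i,0)$ and $(i,\ell-i)$ with $1\le i\le h$. The other positions, $(i,j)$ with $0\le i\le h$ and $1\le j<\ell-i$, are \emph{inner}.
\end{definition}

The map $z\mapsto z^\uparrow$ is a bijection from the cells to the inner positions outside row $h$.

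\begin{lemma}[Bridges give a witness-closed subgraph]
\label{lem:bridge}
If every assignment of values to the ends extends to a bridge, then $G^*_{h-1}(T)\ne\emptyset$.
\end{lemma}

\begin{proof}
A \emph{staircase} is a tiling $x$ of the cells $(i,j)$ with $2\le i\le h$ and $2-i\le j\le0$. Staircases exist, since a bridge contains a translate of one. Given a staircase, attach a bridge with values $x(i,0)$ at $(i,0)$ and $x(i,1-i)$ at $(i,\ell-i)$, and repeat with period $\ell-1$. This extends the staircase to a band of height $h$.

Let $G$ be the set of arcs of $G_{h-1}(T)$ that appear in rows $2,\dots,h$ of some band of height $h$. It is non-empty and satisfies cyclicity. Take an arc of $G$, appearing in columns $-1,0$ of a band $y$. Extend the staircase $x(i,j)=y(i-1,j)$ to a band. In columns $-1,0$, rows $3,\dots,h$ of the new band equal rows $2,\dots,h-1$ of $y$. This is backward closure.
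\end{proof}

We use Talagrand's inequality in the following form~\cite[Theorem~7.7.1]{as}. Let $Z\ge0$ be a function of independent coordinates that changes by at most $1$ when one coordinate changes. Suppose that whenever $Z\ge s$, the values of at most $ns$ coordinates force $Z\ge s$. Then
\begin{equation}
\label{eq:talagrand}
\Pr[Z=0]\,\Pr[Z\ge s]\le e^{-s/(4n)}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Put $h=r+1$ and $\ell=\lceil\ln^2m\rceil$. The hypotheses give $h=O(\log m)$, $c^{-h}\le m^{1-\eps}$ and $c\ge m^{-1/3}$. Let a bridge have $n$ cells, $b$ inner positions in row $h$, and $L=O(\log^3m)$ positions in all. We verify the hypothesis of Lemma~\ref{lem:bridge}.

\textbf{Step 1: independent slices.} Let $W_p$ count the ordered pairs of distinct arcs of $T_p$ with a common head or a common tail. Call $p$ \emph{heavy} if $M_p>(M/m)\ln m$ or $W_p>m^3q^2\ln m$. Lemma~\ref{lem:prob} gives $\E M_p^2=O(M^2/m^2)$ and $\E W_p=O(m^3q^2)$, so $p$ is heavy with probability $O(1/\ln m)$. By Cauchy--Schwarz, the expected number of transitions in heavy slices is $O(M/\sqrt{\ln m})$. W.h.p.\ it is therefore at most $M/(\ln m)^{1/4}$.

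Condition on the isomorphism type of every slice, subject to this bound, and delete the arcs of the heavy slices. The slices are now independent, and each is a uniformly relabeled copy of a fixed digraph. Let $q_p$ be the probability that slice $p$ contains a given non-loop arc. Then
\[
q_p\le q\ln m,\qquad \tilde c:=\sum_pq_p=(1-o(1))c .
\]
Two given distinct arcs both lie in slice $p$ with probability at most $2q^2\ln^2m$. Indeed, the probability is at most $(1+o(1))M_p^2/m^4$ if they are disjoint, at most $(1+o(1))W_p/m^3$ if they share a head or a tail, and zero otherwise.

\textbf{Step 2: the first moment.} Fix the end values. Let $X$ count the \emph{proper} bridges with these ends, meaning those whose inner values differ from each other and from the end values. A proper bridge uses $n$ distinct slices. Summing over the inner values one position at a time gives
\[
\E X\ge(\tilde c-Lq\ln m)^n(m-L)^b=(1-o(1))A,\qquad\text{where }A=\tilde c^{\,n}m^b .
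\]
We assign \emph{weight} $m$ to each inner position in row $h$ and weight $\tilde c$ to every other inner position. Then $A$ is the product of the weights.

\textbf{Step 3: overlaps.} Let $D$ count the ordered pairs $(\xi,\xi')$ of proper bridges, possibly equal, that share an inner value. The \emph{pattern} of a pair is the map $\iota$ defined by $\xi'(z)=\xi(\iota(z))$, on the set $J\ne\emptyset$ of inner positions at which $\xi'$ takes a value of $\xi$. The pattern determines all equalities between values. It therefore determines the set $I$ of cells at which $\xi'$ carries a transition used by $\xi$. All inner positions of these cells lie in $J$.

Call $z\in J$ a \emph{sink} if it is not the pred position of a cell in $I$. Call it a \emph{source} if it is neither the own position nor the written position of a cell in $I$. There are $u=|J|-|I|$ sinks. We claim that, uniformly over patterns,
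\begin{equation}
\label{eq:iso}
u\ge1,\qquad \#\{\text{sources}\}\le2u,\qquad |I|\le(1+o(1))hu .
\end{equation}

Let $I_i$ and $J_i$ be the numbers of elements of $I$ and $J$ in row $i$, so that $J_{i-1}\ge I_i$. Call a row $i\ge1$ \emph{full} if all its cells are in $I$, and let $F$ be the number of full rows. A full row has $J_i-I_i=-1$ and no sources. In any other row $i\ge1$, fix a cell outside $I$. Send each cell of $I$ on its left to that cell's written position, and each cell of $I$ on its right to that cell's own position. This is an injection into the non-sources of $J$, so $J_i-I_i$ is at least the number of sources in the row. Since $u=J_0+\sum_{i\ge1}(J_i-I_i)$, there are at most $u+F$ sources. Also, for $1\le i\le h$,
\[
u=\sum_{a=1}^{i-1}(J_{a-1}-I_a)+J_{i-1}+\sum_{a=i}^h(J_a-I_a)\ge I_i-F .
\]
If some row is full, this gives $u\ge\ell-2h$. So in every case $F\le uh/(\ell-2h)$, and $h/(\ell-2h)=o(1)$. The last two bounds in~\eqref{eq:iso} follow. They also show that $u=0$ would force $I=J=\emptyset$.

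A pattern is determined by its sinks, its sources, and the values of $\iota$ on the sources. To see this, work down from row $0$, where all of $J$ consists of sources. The cells of $I$ in row $i$ are those directly below the non-sinks $z\in J$ in row $i-1$. Such a cell carries the transition that $\xi$ carries below $\iota(z)$, which determines $\iota$ on its inner positions. The rest of $J$ in row $i$ consists of sources. Hence at most $L^{5u}$ patterns have $u$ sinks.

\textbf{Step 4: the second moment.} Fix a pattern. The probability of a pair is a product over slices, and we sum it over the inner values. Each unshared position contributes at most its weight. A shared value at $z$ and $\iota(z)$ contributes as follows, in place of the product of two weights.
\begin{itemize}[nosep]
\item If $z$ is not a sink, both bridges require the same arc of the slice. We get $\tilde c$ in place of $\tilde c^{\,2}$.
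\item If $z$ is a sink and neither position is in row $h$, they require two distinct arcs. We get at most $2mq^2\ln^2m$ in place of $\tilde c^{\,2}$.
\item Otherwise $z$ is a sink, and we get $\tilde c$ in place of $\tilde cm$, or $m$ in place of $m^2$.
\end{itemize}
The pattern thus contributes at most $A^2\,\tilde c^{\,-|I|}(3\ln^2m/m)^u$ to $\E D$. Since $h=O(\log m)$, we have $\tilde c^{\,-h}\le m^{1-\eps+o(1)}$. By~\eqref{eq:iso},
\[
\E D\le A^2\sum_{u\ge1}\Bigl(L^5\,m^{1-\eps+o(1)}\,\frac{3\ln^2m}{m}\Bigr)^u=A^2m^{-\eps+o(1)} .
\]

\textbf{Step 5: all end values at once.} Let $Z$ be the largest number of proper bridges, with the fixed ends, whose sets of inner values are pairwise disjoint. Tur\'an's theorem gives $X^2\le ZD$. By Cauchy--Schwarz, $\E Z\ge(\E X)^2/\E D\ge m^{\eps-o(1)}$. Put $s=\lceil m^{\eps/2}\rceil$. As $Z\le m$, we get $\Pr[Z\ge s]\ge1/m$ for large $m$.

Pred positions are inner, so a slice is used by at most one bridge of a disjoint family. Thus~\eqref{eq:talagrand} applies with the slices as coordinates, and $\Pr[Z=0]\le me^{-s/(4n)}$. There are only $m^{2h}=e^{O(\log^2m)}$ choices of end values, so w.h.p.\ all of them extend to bridges.
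\end{proof}

\subsection{The Probability of Livelock}
\label{sec:limit}

\begin{theorem}[Livelock threshold]
\label{thm:limit}
Let $T$ be a random protocol with $c\to c_0\in[0,\infty]$. Then
\[
\Pr[T\text{ is livelock-free}]\longrightarrow
\begin{cases}
\prod_{n\ge2}(1-c_0^n)&\text{if }c_0<1,\\
0&\text{if }c_0\ge1.
\end{cases}
\]
Moreover, for any $s(m)\to\infty$, w.h.p.\ $T$ is livelock-free or contains a simple torus of size at most $s(m)$.
\end{theorem}

\begin{proof}
The group $\Z^2$ has $\sigma(n)$ subgroups of index $n$, where $\sigma(n)$ is the sum of the divisors of $n$. A simple torus on a given $n$-set is specified by such a subgroup, the stabilizer of a base point, and one of $(n-1)!$ labelings of the other cosets. Exactly one subgroup makes $g$ the identity, and this is excluded by $o\ne w$. For the other subgroups $g$ has no fixed point. So there are $\binom mn(n-1)!\,(\sigma(n)-1)$ candidates of size $n$. Let $X_s$ count the simple tori in $T$ of size at most $s$, and put
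\[
\lambda_s(y)=\sum_{n\le s}\frac{\sigma(n)-1}{n}\,y^n .
\]
For $0\le y<1$ we have $\lambda_\infty(y)=\sum_{a\ge2}\sum_{b\ge1}y^{ab}/b=-\ln\prod_{a\ge2}(1-y^a)$.

\textbf{Small tori.} Suppose that $0<c_0<1$, and fix $s$. By~\eqref{eq:prob}, $\E\sum_pM_p^2=O(m^3)=o(M^2)$. Also $n!\,e_n\ge M^n-n^2M^{n-2}\sum_pM_p^2$. Hence~\eqref{eq:sym} gives
\begin{equation}
\label{eq:asym}
\Pr[S\subseteq T]=(1+o(1))\,q^{|S|}
\end{equation}
for sets $S$ of bounded size with distinct pred values and $o\ne w$. In the $j$th factorial moment of $X_s$, the tuples of tori with disjoint value sets therefore contribute $\lambda_s(c_0)^j+o(1)$.

Now let two distinct simple tori share a value. If every shared value were written by the same transition in both, the shared values would be invariant under $f$ and $g$ in each torus, and the tori would coincide. So in the union of an overlapping tuple, every value is written and some value is written twice. The union has more transitions than values, and by~\eqref{eq:prob} such tuples contribute $O(1/m)$. By the method of moments,
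\begin{equation}
\label{eq:poisson}
\Pr[X_s=0]\to e^{-\lambda_s(c_0)} .
\end{equation}
This argument used only $|T|=M$, symmetry and~\eqref{eq:prob}.

\textbf{The case $c_0<1$.} The expected number of simple tori of size greater than $s$ is at most $\sum_{n>s}nc^n$, which tends to $0$ as $s\to\infty$, uniformly for large $m$. With $s=0$ this bound also gives~\eqref{eq:poisson} for $c_0=0$. Thus the probability of containing no simple torus tends to $e^{-\lambda_\infty(c_0)}$. Theorem~\ref{thm:main}(a) now gives both assertions.

\textbf{The case $c_0\ge1$.} It suffices to show that $\limsup_m\Pr[X_s=0]\to0$ as $s\to\infty$. In the general model, fix $0<y<1$ and keep a uniformly random subset of $\lfloor ym(m-1)\rfloor$ transitions of $T$. This subset is symmetric and satisfies~\eqref{eq:prob} with its own value of $q$. So $\limsup_m\Pr[X_s=0]\le e^{-\lambda_s(y)}$ by~\eqref{eq:poisson}. Let $s\to\infty$ and then $y\to1$.

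In the deterministic model $c_0=1$, and~\eqref{eq:asym} holds because $M_p\le m$. Count only the simple tori with $f=g$. These are the cycles of the partial map $p\mapsto w$ given by $(p,p,w)\in T$, so distinct ones are disjoint. By the method of moments, the number of size at most $s$ is asymptotically Poisson with mean $\sum_{n=2}^s1/n$. This mean tends to infinity with $s$.
\end{proof}

\begin{corollary}[The reach of a fixed level]
\label{cor:fixed}
Fix $r\ge2$ and let $T$ be a random protocol. If $M\le m^{2-1/(r+1)-\eps}$, then w.h.p.\ $G^*_r(T)=\emptyset$. If $m^{2-1/(r+1)+\eps}\le M=o(m^2)$, then w.h.p.\ $T$ is livelock-free and $G^*_r(T)\ne\emptyset$. In particular, each level is strictly stronger than the one before.
\end{corollary}

\begin{proof}
In both ranges $c\to0$, so $T$ is livelock-free w.h.p.\ by Theorem~\ref{thm:limit}. The quantity $\kappa$ increases with $M$, and tends to $1/(2-\alpha)$ when $M=m^\alpha$ with $\alpha<2$. Apply Theorem~\ref{thm:main}.
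\end{proof}

The algorithm of~\cite{farahat} reports \textsc{Free} only when $G^*_2(T)$ is empty, and \textsc{Livelock} only when there is one. It is therefore inconclusive on almost all protocols with $m^{5/3+\eps}\le M=o(m^2)$. By Theorem~\ref{thm:main}(a), almost none of these tile the plane, so the failure is not caused by aperiodic tilings.

\section{The Algorithm}
\label{sec:algorithm}

Algorithm~\ref{alg:main} raises the level until it finds a simple torus or an empty graph.

\begin{algorithm}[ht]
\caption{Livelock analysis up to level $R$}
\label{alg:main}
\begin{algorithmic}[1]
\Require A self-disabling protocol $T$ and a bound $R\ge2$
\For{$r=2,\dots,R$}
  \If{some set of at most $r$ transitions of $T$ is a simple torus}
    \State \Return \textsc{Livelock}
  \ElsIf{$G^*_r(T)=\emptyset$}
    \State \Return \textsc{Free}
  \EndIf
\EndFor
\State \Return \textsc{Inconclusive}
\end{algorithmic}
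\end{algorithm}

\begin{theorem}[Correctness and complexity]
\label{thm:algorithm}
On every protocol, Algorithm~\ref{alg:main} runs in time $|T|^{O(R)}$, and its answers \textsc{Livelock} and \textsc{Free} are correct. In either random model:
\begin{enumerate}[nosep,label=(\alph*)]
\item If $R/\log m\to\infty$, for instance $R=\lceil\ln m\ln\ln m\rceil$, then $\max_M\Pr[\textsc{Inconclusive}]\to0$.
\item If $M\le m^{2-\delta}$ for a fixed $\delta>0$, then with the constant $R=\max(2,\lceil1/\delta\rceil)$ the answer is \textsc{Free} w.h.p.
\end{enumerate}
\end{theorem}

\begin{proof}
Both tests at level $r$ take time $|T|^{O(r)}$. They are sound by Lemma~\ref{lem:tiling} and Theorem~\ref{thm:necessary}(a).

If (a) failed, the probability would stay bounded away from zero along some sequence of pairs $(m,M)$ with $m\to\infty$ and $c\to c_0\in[0,\infty]$. If $c_0\ge1$, Theorem~\ref{thm:limit} shows that the first test succeeds w.h.p. If $c_0<1$, then $\kappa=O(\log m)=o(R)$. By Theorems~\ref{thm:main}(a) and~\ref{thm:limit}, w.h.p.\ either $G^*_R(T)=\emptyset$ or $T$ contains a simple torus of size at most $R$. Both cases contradict the choice of the sequence.

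Part (b) follows from Corollary~\ref{cor:fixed}, since $1/(R+1)<\delta$.
\end{proof}

Part of the gain is available with no increase in running time.

\begin{corollary}[Improvement at equal cost]
\label{cor:cost}
There is a sound test for livelock-freedom that runs in time $O(|T|^8)$ and succeeds w.h.p.\ on a random protocol with $M\le m^{27/14-\eps}$.
\end{corollary}

\begin{proof}
To test for a band of fixed height $h$, fill each column one cell at a time. Take nodes $(i;y_1,\dots,y_h)$ with $1\le i\le h$ and $y_1,\dots,y_h\in\Z_m$. Each transition $(p,y_i,w)$, with $p=y_{i-1}$ if $i>1$, gives an arc that replaces $y_i$ by $w$ and advances $i$ cyclically. This graph has a cycle exactly when a band exists. If $M\ge m$, it has size $O(m^{h-1}M)$. A protocol with no band is livelock-free by Lemma~\ref{lem:tiling}.

Use $h=8$ if $m\le M<m^{13/7}$, and $h=14$ if $M\ge m^{13/7}$. In both cases the time is $O(M^8)$. In the first case $\kappa\le7+o(1)$, and in the second $\kappa\le14/(1+14\eps)+o(1)$. Proposition~\ref{prop:upper} and Theorem~\ref{thm:limit} show that w.h.p.\ there is no band. For $M<m$, use $G^*_2$ and Corollary~\ref{cor:fixed}.
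\end{proof}

\section{Related Work}
\label{sec:related}

\paragraph{Livelocks in rings.} The propagation argument in Lemma~\ref{lem:tiling} comes from Farahat and Ebnenasir~\cite{fe}, and its formulation by tilings from Klinkhamer and Ebnenasir~\cite{ke}. Witness-closed subgraphs and their computation by pruning are due to Farahat~\cite{farahat}. The experiments of that paper have $m\le15$ and do not conflict with the asymptotic statement of Corollary~\ref{cor:fixed}.

\paragraph{Strips of Wang tiles.} Searching taller and taller strips for an obstruction or a period is the standard approach to the domino problem. Jeandel and Rao~\cite{jr} carry it out with powers of a transducer, and $G_r(T)$ is a graph of that kind. What we add is the height at which this approach succeeds on a typical protocol.

\paragraph{Random shifts and random automata.} The closest result is that of McGoff and Pavlov~\cite{mp}. For random shifts of finite type, they express the limiting probability of emptiness by a zeta function and show that non-empty shifts without periodic points are rare. In their model the alphabet is fixed, the window grows, and patterns are allowed independently. For protocols the window is fixed, the alphabet grows, and the transitions are dependent. Gravner and Liu~\cite{gl} study the latter scaling for random two-neighbor cellular automata. They prove a Poisson limit for periodic solutions whose periods lie in a fixed finite range. Our simple tori and surplus correspond to their simple tiles and (up to sign) their lag, and~\eqref{eq:poisson} is the analogue of their theorem. Proposition~\ref{prop:upper} supplies the control over unbounded periods and non-periodic tilings that parameterized verification needs. Deciding an undecidable problem on almost all inputs is also the theme of Hamkins and Miasnikov~\cite{hm}.

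\paragraph{Sources of the techniques.} Ordering tiles by multiplicity, as in Step~1 of Theorem~\ref{thm:structure}, is how Ollivier~\cite{ollivier}, following Gromov, treats repeated relators in random groups; see also~\cite{afl}. That step is enough for $M\le m^{2-\delta}$, where rectangles of bounded size suffice. Steps~2 and~3 are what allow us to reach every constant $c<1$. The count of commuting pairs behind Lemma~\ref{lem:count} is classical~\cite{et}. Proving concentration through a largest disjoint family, as in Section~\ref{sec:lower}, is an idea of Bollob\'as~\cite{bollobas}.

\section{Conclusion}
\label{sec:conclusion}

For random self-disabling protocols with $c\le1-\eps$, the product graph condition is necessary and sufficient for livelock once $r+1$ passes $(1+\eps)\ln m/\ln(1/c)$, and this level is asymptotically optimal. Together with a search for simple tori, it decides almost all protocols with any given number of transitions.

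\paragraph{The remaining gap.} Undecidability forces every sound terminating algorithm to leave some protocols unresolved. In particular, by Theorem~\ref{thm:necessary}, no level certifies a protocol that tiles the plane only aperiodically, such as the one built in~\cite{farahat} from Kari's tiles~\cite{kari}. Our lower bound concerns the graphs $G^*_r$ and says nothing about other algorithms.

\paragraph{Future directions.}
\begin{enumerate}[nosep]
\item \textbf{Polynomial time at constant density.} For fixed $0<c<1$, can almost all livelock-free protocols be certified in polynomial time?
\item \textbf{Asymmetric rings.} What are the threshold and the critical level when one process is distinguished?
\end{enumerate}

\end{document}
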